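# When Notices Go Missing: The Sharp Limit of Safe Memory Reuse for LLM Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory that replaces multi-step reasoning must be certified again whenever its facts change. Zhou, Rong, Lin and Zhang (2026) found the share of queries that this leaves uncovered at risk $\delta$, provided every change is announced. For unannounced changes they gave the same lower bound and no matching policy. We determine the limit for every probability $\eta$ of missing a notice. Next to their load, of order $\ln(1/\delta)$, stands a second load of order $\eta/\delta$, whose constant we identify. Without notices, certification is therefore exponentially slower than the known bound requires. Under Zipf demand and small load, the earlier scaling law survives if and only if $\eta=o(\delta\ln(1/\delta))$. The limit is attained by a sequential test followed by a lottery, which grants trust at a random moment when a CUSUM statistic is at zero. Among policies that stay safe even if a notice is withheld, the lottery is exactly optimal at finite $\delta$, outside a range of barely audited templates.

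## 1 Introduction

**Reuse has a known price when changes are announced.** Zhou et al. (2026) model a reasoning memory as a collection of one-step shortcuts, each of which must pass a test before it is served. Their Theorem 3 shows that a safe system leaves a share $F_\pi(\Theta)$ of queries uncovered, to first order. The load $\Theta$ is proportional to $\ln(1/\delta)$. Their lower bound holds with or without change notices, but their optimal policy needs a notice at every change.

**One missed notice defeats a test.** A change may arrive silently just before the test passes, and the evidence collected earlier then says nothing about the memory being trusted. Zhou et al. show that, without notices, rules that decide deterministically from audited outcomes are unsafe on all but rarely audited templates (their Proposition 24). This leaves open whether useful safe policies exist without reliable notices, and how many queries they can cover.

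**Random timing restores safety, at a price.** A policy can spread its decision over many audits, so that the few audits following any one change carry little probability. If a fraction $\eta$ of notices is lost, the spread must be of order $\eta/\delta$. We find the best way to spread the decision and prove that no policy does better.

**Contributions and what is new.**

1. *The limit at every miss rate* (Theorem 2). We prove matching bounds for all $\eta\in[0,1]$. The case $\eta=0$ is the limit of Zhou et al. For $\eta\gg\delta\ln(1/\delta)$ the load is of larger order than theirs.
2. *An exact optimum* (Theorem 1). For policies whose safety does not depend on notices, we give the optimal gap in closed form at finite $\delta$.
3. *A threshold and a robustness result.* We locate the miss rate at which the earlier scaling law fails (Corollary 3). We also show that averaging the risk over histories does not bring back the logarithm (Proposition 4).

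## 2 Contraction with unreliable notices

We use the model of Zhou et al., with a coin deciding whether each change is announced.

**Queries, audits, changes.** Template $i$ receives a Poisson stream of queries of rate $\pi_i$, where $\sum_i\pi_i=1$. Each query is audited with probability $p$. A Poisson process of rate $\nu$ changes the template's facts and cuts time into *epochs*. Each change is *silent* with probability $\eta$ and is otherwise announced at once. All these sources of randomness are independent. Time $0$ counts as an announced change.

**Candidates and policies.** A policy may form candidate memories at any time. An *outcome law* for an epoch fixes a reliability for each candidate, at the start of the epoch or at the candidate's formation. An audit evaluates one candidate, chosen beforehand, and returns an independent Bernoulli outcome with that reliability.

To *fold* a candidate is to begin serving it. Policies are non-anticipating and may randomize. They may fold at any time, including the instant at which an outcome is revealed. A fold affects only later queries.

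Fix $0<r_0<r_1<1$. A candidate is *bad* in an epoch if its reliability there is at most $r_0$.

**Definition 1 ($\delta$-safety; Zhou et al.).** A policy is $\delta$-safe if each epoch has probability at most $\delta$ of containing a fold of a candidate that is bad in it, whatever the preceding history and whatever the epoch's outcome law.

This probability includes the coin of the change that opens the epoch. We call a policy *notice-proof* at level $\delta$ if the bound holds separately for an announced and for a silent opening.

**Coverage.** A candidate is *fresh* if it was formed in the current epoch. A query is *covered* if a folded fresh candidate answers it. Let $u_i$ be the uncovered share of template $i$'s queries, and let the *gap* $M$ be the uncovered share of all queries. Lower bounds on these shares refer to the almost sure long-run $\liminf$, and upper bounds to the $\limsup$.

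Coverage is measured in the *reference environment*, where fresh candidates have reliability $r_1$ and all others have a fixed reliability $r_{\rm old}\in[0,1]$. Zhou et al. take $r_{\rm old}=r_1$. Our results hold for every $r_{\rm old}$, so they do not depend on whether stale memories fail visibly.

**Notation.** Put $P_j=\mathrm{Bernoulli}(r_j)$, $\mathrm{KL}=\mathrm{KL}(P_1\|P_0)$, $\alpha=r_0/r_1$ and $L=\ln(1/\delta)$. For outcomes $Y_1,Y_2,\dots$ let $Z_n=\ln(P_1(Y_n)/P_0(Y_n))$ and $W_n=\sum_{k\le n}Z_k$. Let $d_n$ be the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$, and define

$$
H(\rho)=\exp\sum_{n\ge1}\frac{\rho^nd_n}{n},\qquad
\mathcal L=\exp\Big(-\sum_{n\ge1}\frac{1-d_n}{n}\Big),\qquad
J=\frac{\mathcal L}{\alpha}.
$$

Lemma 6 shows that $\mathrm{KL}\le J\le\mathrm{KL}/\alpha$. Finally, $\rho_i=p\pi_i/(p\pi_i+\nu)$ is the probability that template $i$'s next audit precedes its next change.

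## 3 A lottery is the optimal defence against silent changes

Run Page's (1954) CUSUM for a drop from $r_1$ to $r_0$ on a candidate's outcomes:

$$S_0=0,\qquad S_n=\max\{0,\,S_{n-1}-Z_n\}.$$

Call audit $n$ a *ticket* if $S_{n-1}=0$ and $Y_n=1$. The *lottery at level $\varepsilon\in(0,1]$* tosses a new coin at each ticket and folds with probability

$$
q=\min\Big\{1,\ \frac{\varepsilon\,(1-\varphi_0)}{(1-\varepsilon)\,\rho_i r_0}\Big\},\tag{1}
$$

with $q=1$ if $\varepsilon=1$. Here $\varphi_j=\mathbb E_{P_j}[\rho_i^T;\,T<\infty]$ and $T=\min\{n\ge1:W_n\ge0\}$.

**Theorem 1 (Exact price of not relying on notices).** *Let $\delta\in(0,1)$ and*

$$u_i^\star=\frac{\alpha(1-\delta)}{\alpha(1-\delta)+\delta H(\rho_i)}.$$

*(i) Every policy that is notice-proof at level $\delta$ has $u_i\ge u_i^\star$, for every $\eta$. So does every $\delta$-safe policy when $\eta=1$.*

*(ii) Suppose $\rho_ir_0\ge\delta$. The policy that starts the lottery at level $\delta$ on a new candidate at each notice is notice-proof at level $\delta$. It has $u_i=u_i^\star$ when all notices arrive.*

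*When it applies:* part (ii) includes the whole range in which Zhou et al. rule out deterministic rules. Outside it, an epoch contains an audit with probability below $\delta/r_0$.

**Why tickets.** A good candidate earns tickets at a constant rate. After a harmful change the CUSUM drifts upward, so the expected number of further tickets is bounded, however favourable the past was. The risk is therefore of order $q$ and the wait of order $1/q$. Tickets are the moments at which the likelihood ratio for a harmful change, maximized over earlier change times, is smallest. That makes them the cheapest moments to fold.

## 4 The price of silence: how reliable must notices be?

If notices are rarely lost, a $\delta$-safe policy can accept a larger risk in the silent epochs. Define the *certification load* of Zhou et al. and the *silence load*,

$$
\Theta=\frac{\nu\ln(1/\delta)}{p\,\mathrm{KL}},\qquad
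\Psi=\frac{\nu\,\eta}{p\,\delta J},
$$

and let

$$
G_\pi(\Theta,\Psi)=\sum_i\pi_i\Big(1-\frac{e^{-\Theta/\pi_i}}{1+\Psi/\pi_i}\Big).
$$

The earlier limit is $F_\pi(\Theta)=G_\pi(\Theta,0)$, and $G_\pi$ is strictly increasing in $\Psi$.

**Theorem 2 (Limit of safe contraction at every miss rate).** *There are $C,\delta_0>0$, depending only on $(r_0,r_1)$, such that the following holds for all $\delta\le\delta_0$ and all $\pi,\nu,p,\eta,r_{\rm old}$.*

*(i) Converse: every $\delta$-safe policy has*

$$M\ge\Big(1-C\frac{\ln L}{L}\Big)\,G_\pi(\Theta,\Psi).$$

*(ii) Achievability: if $\eta=0$ or $\ln(p/\nu)\le1/(\delta L^2)$, the policy of Section 5 is $\delta$-safe and has*

$$M\le\Big(1+C\frac{\ln L}{L}\Big)\,G_\pi(\Theta,\Psi).$$

*When it applies:* the proviso in (ii) holds for any fixed $p,\nu$ once $\delta$ is small, and it allows up to $\exp(1/(\delta L^2))$ audits per epoch on average. Under it, the optimal gap satisfies $M^\star=(1+o(1))G_\pi(\Theta,\Psi)$ as $\delta\to0$, uniformly in the other parameters listed.

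**Why $G_\pi$.** A candidate first needs about $L/\mathrm{KL}$ audits to show that it is good. It then waits for a lottery at level about $\delta/\eta$. This takes a roughly exponential number of audits with mean $\eta/(\delta J)$. The epoch survives the first wait with probability about $e^{-\Theta/\pi_i}$ and the second with probability about $1/(1+\Psi/\pi_i)$. The converse shows that the two waits cannot be overlapped.

For example, if $r_0=1-r_1$ then $J=(r_1-r_0)^2/r_0$. At $(r_0,r_1)=(0.3,0.7)$ and $\delta=10^{-3}$, the two leading terms are $20.4$ and $1875\,\eta$ audits. Losing one notice in a hundred nearly doubles their sum.

**Corollary 3 (Scaling law and notice threshold).** *Let $\pi_i=i^{-s}/\zeta(s)$ with $s>1$. Put $\beta=1-1/s$ and $\kappa_s=\Gamma(1/s)/((s-1)\zeta(s)^{1/s})$. If $\delta\to0$ and $\Theta+\Psi\to0$ under the proviso of Theorem 2(ii), then*

$$M^\star\sim\kappa_s\int_0^\infty(\Theta+\Psi t)^\beta e^{-t}\,dt .$$

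*In particular, $M^\star\sim\kappa_s\Theta^\beta$ if and only if $\eta=o(\delta L)$. If $\eta/(\delta L)\to\infty$, then $M^\star\sim\kappa_s\Gamma(1+\beta)\Psi^\beta$.*

**The worst-case history is not the cause.** Definition 1 conditions on every history, including unlikely ones. Call a policy *$\delta$-safe on average* if, for each $e$ and each outcome law in epoch $e$, the unconditional probability of a bad fold in that epoch is at most $\delta$, with the reference environment in force elsewhere.

**Proposition 4 (Averaging does not restore the logarithm).** *Let $\eta=1$ and $\gamma\in(0,1)$, and let the policy be $\delta$-safe on average. In each epoch $e\ge2$ of template $i$, the expected number of covered queries is at most a fraction*

$$C_\gamma\,\delta^{1-\gamma}\,(1+p\pi_i/\nu)$$

*of the expected number of queries. Here $C_\gamma$ depends only on $(\gamma,r_0,r_1)$.*

Constant coverage thus still needs at least $\delta^{-1+o(1)}$ audits per epoch.

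## 5 The recipe: a gate, then a lottery

The policy for Theorem 2(ii) treats each template separately. Its parameters are

$$
b=L+\ln L,\qquad b'=b+\ln(1+p/\nu),\qquad B=\Big\lceil\frac1{\delta L}\Big\rceil,\qquad
\varepsilon=\min\Big\{1,\Big(1-\frac2L\Big)\frac\delta\eta\Big\}.
$$

For $\eta=0$ take $B=\infty$ and $\varepsilon=1$.

1. **Rounds.** Open a round at each notice, and whenever the current round has used $B$ audits. Drop the candidate under test, form a new one, and spend the round's audits on it.
2. **Gate.** Wait until the round's log-likelihood ratio reaches $b$ if a notice opened the round, and $b'$ otherwise.
3. **Lottery.** Run the lottery at level $\varepsilon$, from $S=0$, on the remaining audits of the round. A folded candidate is served until the next notice or the next fold.

The gate stops candidates that are bad from the start. The lottery protects against candidates that turn bad silently. The rounds replace memories after changes that were never reported.

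## 6 Related work and what is new

*Limit.* The model, the announced limit and its Zipf form are due to Zhou et al. (2026), and Lemma 5 follows their passage from epochs to long-run shares. Their converse is stated with relative error $O(\sqrt{\ln L/L})$, against our $O(\ln L/L)$. At $\eta=0$ this gain is minor: their Lemma 13 already gives a finer bound for certifiers that fold at audits, and their policy has error $O(1/L)$. The advance is for $\eta>0$. There their detector-based policy (Proposition 25) is safe only for folds that rest on post-change evidence, and we know of no earlier matching bounds.

*Testing.* The gate is Wald's (1945) one-sided test. Clerico et al. (2026) optimize the discounted rejection time of an anytime-valid test under one level constraint, which is close to the announced problem. Silent changes add a constraint for every possible change time.

*Detection.* Weighting change times by the reflection terms of a CUSUM comes from the optimality proofs of Moustakides (1986) and Ritov (1990). We use these weights for a different aim, which is to stop early while avoiding a stop after the change. The constant $\mathcal L$ is Lorden's (1977) L-number. The formula for $H$ follows from Spitzer's (1956) identity, which Baron and Malov (2025) also apply to exponential moments of the CUSUM.

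*Random timing.* Randomizing a decisive round, so that an adversary is unlikely to hit it, is familiar from partially fair computation (Gordon and Katz, 2010). What is new here is the choice of moments to randomize over, its exact optimality, and the resulting coverage law.

## 7 Conclusion

Safe reuse pays for evidence and for timing. Evidence costs about $\ln(1/\delta)/\mathrm{KL}$ audits per epoch, and protection against missed notices costs about $\eta/(\delta J)$. A gate followed by a lottery pays both at the optimal rate. Once the miss rate is well above $\delta\ln(1/\delta)$, the reliability of the change log sets the load.

## Limitations

The policy needs $r_0,r_1,\eta$ and the audit and change rates. Notices are immediate or lost, independently of the outcome law; delayed notices are not treated. As in Zhou et al., safety restricts folds, so answers served by a memory that went stale after its fold are not priced. The constant $J$ uses the convention that a policy may fold at the instant of an audit. Theorem 2 is asymptotic in $\delta$, and we do not claim achievability outside its proviso. We report no experiments.

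## A Proofs for Section 3

**Setting.** Fix a template. Write $\lambda=p\pi_i$, $y=\nu/\lambda$, $\rho=\rho_i=1/(1+y)$ and $H=H(\rho)$. The letter $C$ denotes constants that depend only on $(r_0,r_1)$ and may change from line to line. Expectations are in the reference environment, or under $P_1$, unless marked otherwise.

For an epoch $e$, measure time from its start and let the policy run as if the epoch never ended. Let $\sigma$ be the time of the first fold of a fresh candidate. The true epoch length is an independent $\mathrm{Exp}(\nu)$ variable. Terms containing $e^{-\nu\sigma}$ are zero when $\sigma=\infty$. Put

$$v_e=\mathbb E[e^{-\nu\sigma}\mid\text{history before epoch }e].$$

**Lemma 5 (From epochs to the long run).** *If $v_e\le v$ for all $e\ge2$, then $u_i\ge1-v$. If $v_e\ge v$ for all $e\ge2$ and the policy serves a fresh candidate from $\sigma$ to the end of each epoch, then $u_i\le1-v$. Such bounds, summed with weights $\pi_i$, bound $M$.*

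*Proof.* The epoch outlasts $\sigma$ with conditional probability $v_e$. By the strong Markov property it then contains $\pi_i/\nu$ further queries on average. Only these can be covered, and in the second case all of them are.

Each covered count is at most the epoch's query count. The query counts are i.i.d. with mean $\pi_i/\nu$ and finite variance. The strong law for $L^2$-bounded martingale differences and the ordinary strong law give the bounds on $u_i$; the unfinished last epoch is negligible.

For $M$, apply these bounds to the first $n$ templates. The others have long-run share $\sum_{i>n}\pi_i$, which tends to $0$. ∎

For $z\ge0$ define

$$
X_0=z,\qquad \bar X_n=\max\{1,X_n\},\qquad X_{n+1}=\bar X_ne^{-Z_{n+1}},\qquad a_n=\bar X_n-X_n,
$$

and let $U(z)=\mathbb E\sum_{n\ge0}\rho^na_n$. Since $e^{-Z}\ge\alpha$, we have $X_n\ge\alpha$ for $n\ge1$. Conditioning on the first step gives

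$$
U(z)=(1-z)^++U(\max\{1,z\}),\qquad U(z)=\rho\,\mathbb E\,U(ze^{-Z})\ \text{ for }z\ge1.\tag{2}
$$

**Lemma 6 (The potential).**

*(a) $\mathcal L>0$, $\ 1\le H\le1+1/y$, and $(1-Cy)\,y/\mathcal L\le1/H\le(1-\rho)/\mathcal L\le y/\mathcal L$.*

*(b) $0\le U\le H$. The function $z+U(z)$ is nondecreasing and equals $H$ on $[0,1]$.*

*(c) Let $\xi=\xi(y)>0$ solve $\mathbb Ee^{\xi Z}=1+y$. Then $U(x)\le Hx^{-\xi}$ for $x\ge1$. The root increases with $y$, and $(1-Cy)y/\mathrm{KL}\le\xi\le y/\mathrm{KL}$ for $y\le1$.*

*(d) $H=(1-\varphi_0)/(1-\varphi_1)$ and $\mathrm{KL}\le J\le\mathrm{KL}/\alpha$. If $r_0=1-r_1$, then $J=(r_1-r_0)^2/r_0$.*

*Proof.* (a) We have $1-d_n\le(\sqrt{r_0r_1}+\sqrt{(1-r_0)(1-r_1)})^n$, which is summable. Also

$$(1-\rho)H=\exp\Big(-\sum_n\frac{\rho^n(1-d_n)}n\Big).$$

Since $0\le1-\rho^n\le ny$, this lies between $\mathcal L$ and $\min\{1,\mathcal Le^{Cy}\}$. The claims follow from $1-\rho=y/(1+y)$.

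(b) Since $\mathbb Ee^{-Z}=1$, we have $\mathbb E\bar X_n=z+\sum_{k\le n}\mathbb Ea_k$. Hence

$$z+U(z)=(1-\rho)\sum_{n\ge0}\rho^n\,\mathbb E\bar X_n .$$

This is nondecreasing in $z$ and constant on $[0,1]$. For $z\le1$, time reversal shows that $\bar X_n$ has the law of $\max_{0\le k\le n}e^{-W_k}$. Spitzer's identity for the walk $-W$ states that

$$
\sum_{n\ge0}\rho^n\,\mathbb E\max_{0\le k\le n}e^{-W_k}=\exp\sum_{n\ge1}\frac{\rho^n}n\,\mathbb E\max\{1,e^{-W_n}\}.
$$

The last expectation is $1+d_n$, so the right side is $H/(1-\rho)$. Finally, each $a_n$ is nonincreasing in $z$, so $U(z)\le U(0)=H$.

(c) Start from $X_0=x$ and let $\tau=\min\{n\ge0:W_n\ge\ln x\}$. Then $a_n=0$ for $n<\tau$, so $U(x)\le H\,\mathbb E\rho^\tau$. Optional stopping for the nonnegative martingale $\rho^ne^{\xi W_n}$ gives $\mathbb E\rho^\tau\le x^{-\xi}$.

The function $\xi\mapsto\mathbb Ee^{\xi Z}$ is convex with slope $\mathrm{KL}>0$ at $0$. So the root increases with $y$ and is at most $y/\mathrm{KL}$. For $y\le1$, Taylor's formula then gives $y\le\xi\,\mathrm{KL}+Cy^2$.

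(d) Start from $X_0=1$. Then $a_n=0$ for $n<T$, and $X_T=e^{-W_T}\le1$. By (b) and a change of measure,

$$H-1=U(1)=\mathbb E[\rho^T(H-e^{-W_T})]=\varphi_1H-\varphi_0 .$$

This is the first claim. Let $\rho\uparrow1$ in $(1-\rho)H=(1-\varphi_0)(1-\rho)/(1-\varphi_1)$ and use Wald's identity:

$$\mathcal L=\frac{\mathbb E(1-e^{-W_T})}{\mathbb ET}=\mathrm{KL}\,\frac{\mathbb E(1-e^{-W_T})}{\mathbb EW_T}.$$

As $0\le W_T\le\ln(1/\alpha)$, the last ratio lies in $[\alpha,1]$. If $r_0=1-r_1$, then $W_T\in\{0,\ln(1/\alpha)\}$ and $\mathrm{KL}=(r_1-r_0)\ln(1/\alpha)$, so $\mathcal L=(r_1-r_0)(1-\alpha)$. ∎

The next lemma gives the converse in both theorems.

**Lemma 7 (Risk bounds coverage).** *Let $\varepsilon\in(0,1]$. Suppose that every silently opened epoch contains a bad fold with probability at most $\varepsilon$, for every history and outcome law. Fix an epoch, its history, and whether it is announced. Let $R$ be the probability that it contains a fold of a fresh candidate when fresh candidates have reliability $r_0$ instead of $r_1$. Then for every $x\ge1$,*

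$$\mathbb Ee^{-\nu\sigma}\le\frac{xR+\varepsilon U(x)}{\alpha(1-\varepsilon)+\varepsilon H}.$$

*Proof.* Call an audit *informative* if it evaluates a candidate formed since the start of this epoch. Let $T_1<T_2<\cdots$ be the informative audit times and $K(t)$ their number up to time $t$. Let $\mathcal F_t$ be the history through time $t$, including the policy's actions. Run $X$ from $X_0=x$ on the informative outcomes, so that $a_0=0$. Put $\Lambda_{k,n}=e^{W_k-W_n}$ and $K=K(\sigma)$. A change of measure gives

$$R=\mathbb E[e^{-\nu\sigma}\Lambda_{0,K}].\tag{3}$$

*One constraint per audit.* Suppose a silent change occurs at a time $t<\sigma$. Let the new law give reliability $r_0$ to all candidates formed since the start of the original epoch, including those still to be formed, and $r_{\rm old}$ to the rest.

Until the following change, the policy's observations differ from the reference ones only in that informative outcomes after $t$ have law $P_0$. A fold at $\sigma$ is now bad, and the new epoch lasts until $\sigma$ with probability $e^{-\nu(\sigma-t)}$. Apply the hypothesis at $t=T_k+h$ with $h>0$, change measure, and average over $(T_k,t]$:

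$$
\mathbb E\big[\mathbf 1_{\{t<\sigma\}}e^{-\nu(\sigma-t)}\Lambda_{K(t),K}\,\big|\,\mathcal F_{T_k}\big]\le\varepsilon\,\mathbf 1_{\{T_k<\sigma\}} .
$$

As $h\downarrow0$, Fatou's lemma gives

$$
\mathbb E\big[\mathbf 1_{\{T_k<\sigma\}}e^{-\nu\sigma}\Lambda_{k,K}\,\big|\,\mathcal F_{T_k}\big]\le\varepsilon\,e^{-\nu T_k}\mathbf 1_{\{T_k<\sigma\}} .\tag{4}
$$

*Adding the constraints.* Define

$$
X^*=x\Lambda_{0,K}+\sum_{k:\,T_k<\sigma}a_k\Lambda_{k,K},\qquad
A=\mathbb E\sum_{k:\,T_k<\sigma}e^{-\nu T_k}a_k .
$$

Multiply (3) by $x$ and (4) by the $\mathcal F_{T_k}$-measurable weight $a_k\ge0$. Taking expectations and summing gives

$$\mathbb E[e^{-\nu\sigma}X^*]\le xR+\varepsilon A.\tag{5}$$

By induction, $\bar X_n=x\Lambda_{0,n}+\sum_{k=1}^na_k\Lambda_{k,n}$. Hence $X^*=X_K$ if $\sigma$ is an informative audit time, and $X^*=\bar X_K$ otherwise. In both cases $X^*\ge\alpha$.

*The total weight.* Consider

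$$\Phi_t=\sum_{k=1}^{K(t)}e^{-\nu T_k}a_k+e^{-\nu t}U(\bar X_{K(t)}).$$

While $\bar X=z$, this process decreases at rate $\nu e^{-\nu t}U(z)$. By (2), an informative audit makes it jump by $e^{-\nu t}(U(ze^{-Z})-U(z))$, which has mean $ye^{-\nu t}U(z)\ge0$. Informative audits have intensity at most $\lambda=\nu/y$. So $\Phi$ is a nonnegative supermartingale with $\Phi_0=U(x)$.

On $\{\sigma<\infty\}$, (2) gives $\Phi_\sigma=\sum_{T_k<\sigma}e^{-\nu T_k}a_k+e^{-\nu\sigma}U(X^*)$. Optional stopping yields

$$A+\mathbb E[e^{-\nu\sigma}U(X^*)]\le U(x).\tag{6}$$

*Conclusion.* By (5) and (6),

$$\mathbb E\big[e^{-\nu\sigma}(X^*+\varepsilon U(X^*))\big]\le xR+\varepsilon U(x).$$

By Lemma 6(b),

$$X^*+\varepsilon U(X^*)=(1-\varepsilon)X^*+\varepsilon(X^*+U(X^*))\ge(1-\varepsilon)\alpha+\varepsilon H.\qquad∎$$

*Remark.* When $r_{\rm old}=r_1$, one may call every audit informative and give every candidate reliability $r_0$ in the alternative laws. The proof is unchanged. In the environment of Zhou et al., our converses therefore need safety only against laws shared by all candidates, as theirs does.

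**Lemma 8 (The lottery).** *Consider the lottery at level $\varepsilon$.*

*(a) From any state, it folds a bad candidate before the next change with probability at most $\varepsilon$.*

*(b) Let $D$ be its number of audits until the fold, from $S_0=0$ under $P_1$, and let $V=\mathbb E\rho^D$. Then*

$$\frac{1-V}V=\max\Big\{\frac{1-\varphi_1}{\rho r_1},\ \frac{\alpha(1-\varepsilon)}{\varepsilon H}\Big\}.$$

*The first term is at most $Cy$. If $\varepsilon\le\rho r_0$, the second term attains the maximum.*

*Proof.* Let $V_j=\mathbb E_{P_j}[\rho^D;D<\infty]$. This is the probability of a fold before the next change. The CUSUM is next at zero at time $T$, and only the first audit of such a cycle can be a ticket. Therefore $V_j=\rho r_jq+(\varphi_j-\rho r_jq)V_j$, that is,

$$\frac{V_j}{1-V_j}=\frac{\rho r_jq}{1-\varphi_j}.\tag{7}$$

By (1), $V_0\le\varepsilon$. For a reliability $r\le r_0$ and any starting state, couple the outcomes below Bernoulli$(r_0)$ outcomes and use the same lottery coins. The CUSUM then stays at or above the comparison CUSUM started at $0$. Each of its tickets is thus a ticket of the comparison lottery, which proves (a).

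The formula in (b) follows from (1), (7) and Lemma 6(d). By Lemma 6, $1-\varphi_1\le1/H\le(1-\rho)/\mathcal L$, so the first term is at most $y/(r_1\mathcal L)$. If $\varepsilon\le\rho r_0$, then $\varphi_0\ge\rho r_0\ge\varepsilon$, so the fraction in (1) is at most $1$. ∎

**Proof of Theorem 1.** (i) Apply Lemma 7 with $\varepsilon=\delta$, $R\le\delta$ and $x=1$. Since $1+U(1)=H$, it gives $v_e\le1-u_i^\star$ for $e\ge2$. Now use Lemma 5.

(ii) Only one candidate can be folded in an epoch, so Lemma 8(a) shows that the policy is notice-proof. When all notices arrive, $v_e=\mathbb E\rho^D$. This equals $1-u_i^\star$ by Lemma 8(b), and Lemma 5 finishes the proof. ∎

## B Proofs for Section 4

Put $\omega=\ln L/L$ and

$$
\theta=\frac\Theta{\pi_i}=\frac{yL}{\mathrm{KL}},\qquad
\psi=\frac\Psi{\pi_i}=\frac{y\eta}{\delta J},\qquad
g(\theta,\psi)=1-\frac{e^{-\theta}}{1+\psi}=\int_0^\infty(1-e^{-\theta-\psi t})e^{-t}\,dt .
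$$

The function $g$ is increasing and concave, vanishes at the origin, and is $1$-Lipschitz in $\psi$. Hence $g(c\theta,c\psi)\ge c\,g(\theta,\psi)$ for $c\in[0,1]$, and the reverse holds for $c\ge1$. Writing $g$ for $g(\theta,\psi)$, we also have

$$g\ge\frac\psi{1+\psi},\qquad g\ge\tfrac12\min\{1,\theta\}.\tag{8}$$

In the proof of Theorem 2, $\delta$ is small in terms of $(r_0,r_1)$ only.

**Proof of Theorem 2: converse.** By Lemma 5 it suffices to show $1-v_e\ge(1-C\omega)g$ for $e\ge2$.

Safety bounds the risk of a silently opened epoch by $\varepsilon=\min\{1,\delta/\eta\}$, with $\varepsilon=1$ for $\eta=0$. For an announced epoch it gives $(1-\eta)R\le\delta$. Apply Lemma 7 with $x=1/(\delta L)$ if the epoch is announced, and with $x=1$ if it is silent. Average over the coin and use Lemma 6(c):

$$
v_e\le\frac{1/L+(1-\eta)\varepsilon He^{-\tilde\theta}+\eta\varepsilon H}{\alpha(1-\varepsilon)+\varepsilon H},
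\qquad\tilde\theta=\xi(y)\,(L-\ln L).\tag{9}
$$

Let $y_0=\omega\,\mathrm{KL}$.

*Rare templates, $y>y_0$.* Here

$$\tilde\theta\ge\xi(y_0)L(1-\omega)\ge(1-C\omega)\ln L\ge\ln L-1.$$

The denominator in (9) is at least $\max\{\alpha,\varepsilon H\}$. Also $\eta\varepsilon\le\delta$ and $H\le1+1/y_0$. Therefore

$$v_e\le\frac1{\alpha L}+\frac 3L+\frac{\delta(1+1/y_0)}\alpha\le C\omega .$$

This suffices because $g\le1$.

*Popular templates, $y\le y_0$.* First,

$$y\le C\omega g.\tag{10}$$

This follows from (8), using $y=\theta\,\mathrm{KL}/L$ if $\theta\le1$ and $y\le y_0$ otherwise.

Put $\tilde\psi=\alpha(1-\varepsilon)/(\varepsilon H)=(\alpha/H)(\eta/\delta-1)^+$. Rearranging (9) gives

$$
1-v_e\ge g(\tilde\theta,\tilde\psi)-\frac{\eta(1-e^{-\tilde\theta})+1/(L\varepsilon H)}{1+\tilde\psi}.\tag{11}
$$

By Lemma 6(a) and (c),

$$(1-C\omega)\theta\le\tilde\theta\le\theta,\qquad\tilde\psi\ge(1-C\omega)\psi-y/J .$$

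The properties of $g$ and (10) now give $g(\tilde\theta,\tilde\psi)\ge(1-C\omega)g$. Also $1+\tilde\psi\ge(1+\psi)/2$.

The two terms in the numerator of (11) satisfy

$$
\eta(1-e^{-\tilde\theta})\le\eta\theta=\frac J{\mathrm{KL}}\,\delta L\,\psi,\qquad
\frac1{L\varepsilon H}\le\frac{(1+\eta/\delta)\,y}{L\mathcal L}=\frac1L\Big(\frac y{\mathcal L}+\frac\psi\alpha\Big).
$$

By (8) and (10), the fraction in (11) is at most $C\omega g$. ∎

**Proof of Theorem 2: achievability.** Let $\varepsilon$ now be as in Section 5.

*Safety.* For a bad candidate, $e^{W_n}$ is a nonnegative supermartingale started at $1$. By Ville's inequality, it reaches $e^c$ with probability at most $e^{-c}$. Three kinds of candidates can be folded in an epoch.

- The candidate formed at the notice, if there is one, contributes at most $e^{-b}=\delta/L$.
- The candidate carried across a silent change contributes at most $\eta\varepsilon\le(1-2/L)\delta$. This is Lemma 8(a), applied at the epoch start or when the candidate passes its gate.
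- Every other candidate is formed at an audit in the epoch. Their expected number is at most $\lambda/\nu\le p/\nu$, so together they contribute at most $e^{-b'}p/\nu\le\delta/L$.

The total is at most $\delta$.

*The two waits.* By Wald's identity, the untruncated gates take on average at most

$$m=\frac{b+\ln(1/\alpha)}{\mathrm{KL}}\qquad\text{and}\qquad m'=\frac{b'+\ln(1/\alpha)}{\mathrm{KL}}$$

audits. The proviso gives $m'/B\le C/L\le\frac12$. Put $\psi'=\psi/(1-2/L)$. Lemmas 8(b) and 6(a) give $(1-V)/V\le\psi'+Cy$, so $V\ge e^{-Cy}/(1+\psi')$. Since $\rho\ge e^{-y}$,

$$1-\rho^nV\le g\big((n+C)y,\psi'\big)\qquad\text{for all real }n\ge0.\tag{12}$$

*Repeated rounds cost little.* Start at the opening of a round in an epoch that never ends, and let $N$ be the number of audits until the first fold. Generate each round's gate from its own i.i.d. sequence, with untruncated durations $\tau_1,\tau_2,\dots$. Generate all lottery audits and coins, consecutively, from one further independent sequence. Let $D$ be the duration of an uninterrupted lottery on that sequence.

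Resetting the CUSUM to zero can only add tickets. The policy therefore folds within $D$ lottery audits, and

$$
N\le\tau_1+D+\sum_{j=2}^I\tau_j,\qquad I=\min\Big\{n:\sum_{j\le n}(B-\tau_j)^+\ge D\Big\}.
$$

Condition on $(\tau_1,D)$. If $\tau_1+D\le B$, then $I=1$. Otherwise, $I-1$ is a stopping time for the i.i.d. sequence $(\tau_j)_{j\ge2}$. We have $\sum_{j=2}^I(B-\tau_j)^+\le D+B$ and $\mathbb E(B-\tau_2)^+\ge B/2$. Wald's identity gives

$$\mathbb E[I-1\mid\tau_1,D]\le\frac{2(D+B)}B\le\frac{4(\tau_1+D)}B .$$

A second use of Wald's identity shows that, in both cases,

$$\mathbb E[N\mid\tau_1,D]\le(1+4m'/B)(\tau_1+D).$$

The map $n\mapsto1-\rho^n$ is increasing and concave and vanishes at $0$. Apply Jensen's inequality given $(\tau_1,D)$, and then to $\tau_1$, which is independent of $D$. For any constant $n_0\ge0$,

$$1-\mathbb E\rho^{n_0+N}\le(1+C/L)\big(1-\rho^{\,n_0+\mathbb E\tau_1}V\big).\tag{13}$$

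*Announced epochs.* Audit times are independent of outcomes and coins, so $\mathbb Ee^{-\nu\sigma}=\mathbb E\rho^N$. Take $n_0=0$ and $\mathbb E\tau_1\le m$ in (13). Since $(m+C)y\le(1+C\omega)\theta$, (12) gives

$$1-\mathbb Ee^{-\nu\sigma}\le(1+C\omega)g.$$

*Silent epochs.* These occur only if $\eta>0$. Whatever the history, a round with a fresh candidate opens within $B$ audits. Take $n_0=B$ and $\mathbb E\tau_1\le m'$. Since $B+m'+C\le2B$,

$$
1-\mathbb Ee^{-\nu\sigma}\le(1+C/L)\,g(2By,\psi')\le(1+C\omega)g+\frac{CBy}{1+\psi}.
$$

The last term enters $1-v_e$ with weight $\eta$. By (8),

$$\frac{\eta By}{1+\psi}=JB\delta\,\frac\psi{1+\psi}\le\frac CL\,g .$$

Thus $1-v_e\le(1+C\omega)g$. Candidates are folded in order of formation, so a fresh one is served from $\sigma$ to the end of the epoch. Lemma 5 completes the proof. ∎

**Proof of Corollary 3.** The integral form of $g$ gives

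$$G_\pi(\Theta,\Psi)=\int_0^\infty F_\pi(\Theta+\Psi t)e^{-t}dt.$$

Corollary 4 of Zhou et al. states that $\kappa_sz^\beta-z\le F_\pi(z)\le\kappa_sz^\beta$ for all $z>0$. So $G_\pi$ is within $\Theta+\Psi$ of the claimed expression. That expression is at least $\kappa_s e^{-1}(\Theta+\Psi)^\beta$, so the difference is negligible, and Theorem 2 gives the asymptotics.

Dividing by $\kappa_s\Theta^\beta$ leaves $\int_0^\infty(1+\chi t)^\beta e^{-t}dt$, where

$$\chi=\frac\Psi\Theta=\frac{\mathrm{KL}}J\cdot\frac\eta{\delta L}.$$

This integral tends to $1$ exactly when $\chi\to0$. It is asymptotic to $\Gamma(1+\beta)\chi^\beta$ as $\chi\to\infty$. ∎

**Proof of Proposition 4.** Use the notation and alternative laws of Lemma 7 for epoch $e$, now with unconditional expectations. As in Lemma 5, the fraction to be bounded is at most $\mathbb Ee^{-\nu\sigma}$. Epoch $e+1$ opens silently at an independent $\mathrm{Exp}(\nu)$ time. Safety on average in epochs $e$ and $e+1$ therefore gives

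$$
\mathbb E[e^{-\nu\sigma}\Lambda_{0,K}]\le\delta,\qquad
\mathbb E\Big[e^{-\nu\sigma}\,\nu\int_0^\sigma\Lambda_{K(t),K}\,dt\Big]\le\delta .
$$

Let $\mathcal A$ be the event that the window $[(\sigma-1/\lambda)^+,\sigma]$ contains at most $k$ audits. On $\mathcal A$ we have $\Lambda_{K(t),K}\ge\alpha^k$ throughout the window. Use the first inequality on $\{\sigma\le1/\lambda\}$ and the second on its complement:

$$\mathbb E[e^{-\nu\sigma};\mathcal A]\le\delta\alpha^{-k}(1+1/y).$$

If $\mathcal A$ fails and $\lambda\sigma\in[j,j+1)$, then $[(j-1)^+/\lambda,(j+1)/\lambda]$ contains more than $k$ audits. This has probability at most $2^k/k!$. Hence

$$\mathbb E[e^{-\nu\sigma};\mathcal A^c]\le\frac{2^k}{k!}\sum_{j\ge0}e^{-jy}\le\frac{2^k}{k!}\,(1+1/y).$$

Take $k=\lfloor\gamma L/\ln(1/\alpha)\rfloor$. Then $\delta\alpha^{-k}\le\delta^{1-\gamma}$ and $2^k/k!\le C_\gamma\delta$. Since $1/y=p\pi_i/\nu$, the claim follows. ∎
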